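\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\csection}[1]{\begin{center}\stepcounter{section}
  {\bf\large\arabic{section}. #1}\end{center}}
\newcommand{\scsection}[1]{\begin{center}{\bf\large #1}\end{center}}
\newcommand{\csubsection}[1]{\begin{center}\stepcounter{subsection}
  {\it\arabic{section}.\arabic{subsection}. #1}\end{center}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\e}{\mathrm{E}}
\newcommand{\wln}{\xrightarrow{D}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bfm}{\mathbf{m}}

\begin{document}

\title{A Short Proof of the Asymptotic Properties of\\
Local Polynomial Modal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\sc Summary}
In this article, we give a short proof of the results of Yao and Xiang (2016)
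on the convergence rate, bias, variance and asymptotic normality of local
polynomial modal regression. The score is linearized only once, at a local
maximizer of the expected objective function. The bias then becomes a
deterministic projection problem, and the random part needs only one variance
inequality and the Lindeberg theorem. The proof also requires less of the
bandwidths, and it supplies a term that is missing from one of the original
bias formulas for derivatives. The same argument applies to varying
coefficient models.

\vspace*{.3in}

\noindent{\it Some key words:} Asymptotic normality; Bias; Conditional mode;
Local polynomial regression; Modal regression.

\csection{\sc Introduction}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)$.
Modal regression summarizes the dependence of $Y$ on $X$ by the point at which
the conditional density of $Y$ is highest. Kernel estimation of a mode has a
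long history. See, for example, Parzen (1962), Eddy (1980), and Yamasaki and
Tanaka (2023). Lee (1989), Kemp and Santos Silva (2012), and Yao and Li (2014)
studied linear models for the conditional mode. Yao and Xiang (2016) replaced
the linear model by a local polynomial, with a bandwidth $h_1$ for the
predictor and a bandwidth $h_2$ for the response, and Ullah, Wang, and Yao
(2023) treated a semiparametric extension.

The proof of Yao and Xiang (2016) has several stages. A third order expansion
of the objective function gives the rate. A second expansion, of the score,
gives a linear representation. A third and finer stochastic expansion gives
the bias when its first term vanishes by symmetry. The terms of these
expansions have their own moment calculations. The cubic remainder must also
be controlled uniformly in the parameter, a step which is not written out
there and which does not follow from bounding the summands in absolute value.
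In related problems, Kemp and Santos Silva (2012) and Chen et al.\ (2016) rely
on uniform convergence theorems for kernel sums, at the price of a logarithm
in the bandwidth condition.

In this article, we replace these stages by two changes of coordinates. First,
we move the origin to a local maximizer of the \emph{expected} objective
function. The score has mean exactly zero there, so the bias needs no
stochastic expansion. Second, we measure the predictor in units of $h_1$, and
the residual and the parameter in units of $h_2$. The random part of the
objective function is then $(nh_1h_2)^{-1/2}$ times a process all of whose
derivatives have bounded variance. Each differentiation in the original units
costs a factor $1/h_2$. One differentiation gives the rate
$(nh_1h_2^3)^{-1/2}$, and two show that the Hessian is asymptotically constant
when $nh_1h_2^5\to\infty$. No preliminary rate, random cubic remainder,
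covering argument or exponential inequality is needed.

The individual devices are known. Guerre and Sabbah (2012) center local
polynomial quantile estimators at the population optimizer and obtain the bias
from its first order condition, and Chen et al.\ (2016) center at smoothed
modes. Bounding the supremum of a random field by integrals of its derivatives
is a standard use of Sobolev's inequality; see, for example, Yoshida (2011).
Lemma~\ref{lem} below is a form of the classical argument for nearly quadratic
likelihoods; see Geyer (2012). Our contribution is to combine them on a ball
of radius $h_2$, where each takes a few lines. All three are proved here in
the form in which they are used.

Section 2 states the main results and compares them with the original
statements. Section 3 covers varying coefficients, and Section 4 contains some
remarks. The conditions and proofs are collected in the Appendix.

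\csection{\sc Nonparametric Modal Regression}

\csubsection{Model introduction}

Let $X$ be a scalar with density $f$, let $m(x)$ be the mode of $Y$ given
$X=x$, and let $g(t\mid x)$ be the conditional density of $\epsilon=Y-m(X)$.
Primes on $g$ denote derivatives in $t$. Fix a point $x_0$ and a degree
$p\ge0$. The objective function of Yao and Xiang (2016) is
\begin{equation}
\ell=\frac{1}{nh_1h_2}\sum_{i=1}^nK\Big(\frac{X_i-x_0}{h_1}\Big)\,
\phi\Big(\frac{Y_i-\sum_{j=0}^p\beta_j(X_i-x_0)^j}{h_2}\Big),
\label{obj}
\end{equation}
where $K$ is a kernel and $\phi$ is the standard normal density. A local
maximizer $\hat\beta=(\hat\beta_0,\ldots,\hat\beta_p)$ yields the estimates
$\hat m_v(x_0)=v!\hat\beta_v$ of $m^{(v)}(x_0)$, $v=0,\ldots,p$. We assume
throughout that
\begin{equation}
h_1\to0,\qquad h_2\to0,\qquad nh_1h_2^5\to\infty,
\label{band}
\end{equation}
and we write wpa1 for ``with probability approaching one''.

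\csubsection{Theoretical properties}

The three theorems below are numbered as in Yao and Xiang (2016), and
(A1)--(A4) are their conditions, recalled in the Appendix. We begin with the
rate.

\begin{thm}\label{rate}
Under (A1)--(A4) and (\ref{band}), $\e\ell$ has a local maximizer $\bar\beta$
for large $n$, and $\ell$ has a local maximizer $\hat\beta$ wpa1, such that
for $v=0,\ldots,p$,
\[
h_1^v\{v!\bar\beta_v-m^{(v)}(x_0)\}=O(h_1^{p+1}+h_2^2),\qquad
h_1^v(\hat\beta_v-\bar\beta_v)=O_p\{(nh_1h_2^3)^{-1/2}\}.
\]
In particular,
\begin{equation}
h_1^v\{\hat m_v(x_0)-m^{(v)}(x_0)\}
=O_p\{(nh_1h_2^3)^{-1/2}+h_1^{p+1}+h_2^2\},\quad v=0,\ldots,p.
\label{eq:rate}
\end{equation}
If also $h_1^{p+1}/h_2\to0$, every sequence of local maximizers of $\ell$ that
satisfies (\ref{eq:rate}) equals $\hat\beta$ wpa1.
\end{thm}

We call the nonrandom number $b_v(x_0)=v!\bar\beta_v-m^{(v)}(x_0)$ the
asymptotic bias; Theorem~\ref{normal} justifies the name. To expand it, put
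$z=z(u)=(1,u,\ldots,u^p)^T$ and
\[
S=\int Kzz^T,\quad S^*=\int K^2zz^T,\quad
c_p=\int Kzu^{p+1},\quad \tilde c_p=\int Kzu^{p+2},
\]
where the integrals are over $u$. Let $\mu_j=\int Ku^j$, $\nu_0=\int K^2$ and
$\tilde\nu=\int w^2\phi^2(w)\,dw$. Let $e_1,\ldots,e_{p+1}$ be the standard
basis of $\mathbb R^{p+1}$, and let $e_0=0$. Finally, set
\[
\lambda_j=\frac{m^{(j)}(x_0)}{j!},\quad
\Gamma(x)=g''(0\mid x)f(x),\quad
\gamma=\frac{\Gamma'(x_0)}{\Gamma(x_0)},\quad
\kappa=\frac{g'''(0\mid x_0)}{2g''(0\mid x_0)}.
\]

\begin{thm}\label{bias}
Under (A1)--(A4) and (\ref{band}), for $v=0,\ldots,p$,
\begin{equation}
\frac{h_1^v}{v!}\,b_v(x_0)
=h_1^{p+1}\lambda_{p+1}e_{v+1}^TS^{-1}c_p-\kappa h_2^2\,1_{\{v=0\}}
+o(h_1^{p+1}+h_2^2).
\label{b1}
\end{equation}
If $p-v$ is even, the first term vanishes. In that case, if $m^{(p+2)}$ is
continuous near $x_0$, and either $p\ge1$ or $h_1/h_2\to0$, then
\begin{align}
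\frac{h_1^v}{v!}\,b_v(x_0)
={}&h_1^{p+2}\left\{(\lambda_{p+2}+\gamma\lambda_{p+1})
e_{v+1}^TS^{-1}\tilde c_p-\gamma\lambda_{p+1}e_v^TS^{-1}c_p\right\}\notag\\
&-\kappa h_2^2\,1_{\{v=0\}}+o(h_1^{p+2}+h_2^2).
\label{b2}
\end{align}
\end{thm}

\begin{thm}\label{normal}
Under (A1)--(A4) and (\ref{band}), for $v=0,\ldots,p$,
\[
\frac{\hat m_v(x_0)-m^{(v)}(x_0)-b_v(x_0)}{\sigma_v}\wln N(0,1),
\]
where the asymptotic variance is
\[
\sigma_v^2=\frac{v!^2\,\tilde\nu\,g(0\mid x_0)}
{nh_1^{1+2v}h_2^3\,f(x_0)\,g''(0\mid x_0)^2}\;
e_{v+1}^TS^{-1}S^*S^{-1}e_{v+1}.
\]
\end{thm}

Yao and Xiang (2016) include the variance in their Theorem 2.2, and they write
$1_{\{v=0\}}$ as $e_{v+1}^TS^{-1}c_p^*$, where $c_p^*=Se_1$. Apart from such
matters of presentation, the statements differ in three respects.

First, the hypotheses are weaker. Their condition $nh_1^3h_2^5\to\infty$ for
the bias and variance is not needed. Their condition $h_1^{p+1}/h_2\to0$ is
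used only for (\ref{b2}) with $p=0$ and for the added uniqueness assertion.
That assertion shows that, under their hypotheses, our results hold for any
estimator furnished by their Theorem 2.1.

Second, they write the bias remainders as a factor $1+o(1)$. This agrees with
our additive form whenever the leading expression has the full order
$h_1^{p+1}+h_2^2$ in (\ref{b1}), or $h_1^{p+2}+h_2^2$ in (\ref{b2}). In
degenerate cases the factor cannot be taken literally. For example, if $p=1$,
$m(x)=(x-x_0)^4$ and the errors are standard normal, the leading expression
for $v=0$ is zero, whereas (\ref{bar}) gives $b_0(x_0)\sim\mu_4h_1^4$.

Third, the term $-\gamma\lambda_{p+1}e_v^TS^{-1}c_p$ in (\ref{b2}) is absent
from their formula (2.5). It is zero for $v=0$, but for $v\ge1$ the formula is
in general false without it. To see this, take $p=v=1$, $K$ uniform on
$[-1,1]$, $X$ and $\epsilon$ independent standard normal, $m(x)=x^2$,
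$x_0=-1$, $h_1=n^{-1/20}$ and $h_2=h_1^{7/4}$. All their hypotheses hold,
$\gamma=\lambda_2=1$, and both $\sigma_1$ and $h_2^2/h_1$ are $o(h_1^2)$.
Theorems \ref{bias} and \ref{normal} give
\[
h_1^{-2}\{\hat m_1(x_0)-m'(x_0)\}\xrightarrow{P}\mu_4/\mu_2-\mu_2=4/15,
\]
while their formula gives $\mu_4/\mu_2=3/5$. A term of the same form occurs in
local least squares estimation of derivatives (Ruppert and Wand, 1994).

\csection{\sc Nonparametric Varying Coefficient Modal Regression}

Suppose now that a covariate $\bV\in\mathbb R^k$ is also observed, and that
the mode of $Y$ given $(X,\bV)$ is $\bV^T\bfm(X)$. Replace the polynomial in
(\ref{obj}) by $\bV_i^T\{\beta_0+\beta_1(X_i-x_0)\}$, with
$\beta_0,\beta_1\in\mathbb R^k$. Let $q(t\mid x,\bV)$ be the conditional
density of the error, and let $\tilde\Delta(x)$, $\Delta(x)$ and $\xi(x)$ be
the conditional expectations, given $X=x$, of
\[
\bV\bV^Tq(0\mid x,\bV),\qquad \bV\bV^Tq''(0\mid x,\bV),\qquad
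\bV q'''(0\mid x,\bV),
\]
respectively. We omit the argument when it is $x_0$.

\begin{thm}\label{vc}
Under (A3), (A4), (B) and (\ref{band}), there is wpa1 a local maximizer
$(\hat\beta_0,\hat\beta_1)$ such that
\[
(nh_1h_2^3)^{1/2}\{\hat\beta_0-\bfm(x_0)-\mathbf b\}\wln
N\big\{0,\ \tilde\nu\nu_0f(x_0)^{-1}\Delta^{-1}\tilde\Delta\Delta^{-1}\big\},
\]
where $\mathbf b=\frac12\mu_2h_1^2\bfm''(x_0)-\frac12h_2^2\Delta^{-1}\xi
+o(h_1^2+h_2^2)$ is nonrandom.
\end{thm}

These are the conclusions of Theorems 3.1 and 3.2 of Yao and Xiang (2016).
Those theorems refer to a condition (A8) that is not printed in their paper,
so we use our own condition (B), which includes a moment bound on $\bV$.

\csection{\sc Concluding Remarks}

In this article, the rate, the variance and the normal limit all come from the
single identity (\ref{rep}), and both bias formulas come from the single
deterministic identity (\ref{proj}). Because the centering in
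Theorem~\ref{normal} is exact, no undersmoothing is required. The leading
terms in (\ref{b1}) may be used in its place when
$nh_1h_2^3(h_1^{p+1}+h_2^2)^2$ is bounded. This covers the local linear fit
with both bandwidths of the optimal order $n^{-1/8}$.

As in Theorems 2.1--2.3 of Yao and Xiang (2016), the results concern a local
maximizer, and bias and variance refer to the normal approximation. We make no
claim about the global maximizer or about the moments of the estimator.

\scsection{\sc Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{lem}{0}

\noindent{\bf Technical Conditions:}
\begin{description}
\item[(A1)] $m^{(p+1)}$ exists near $x_0$ and is continuous at $x_0$.
\item[(A2)] For $x$ near $x_0$, $g'(0\mid x)=0$ and $g''(0\mid x)<0$. For
$j=0,\ldots,4$, $g^{(j)}(t\mid x)$ is bounded over all $t$ and these $x$, and
is differentiable in $x$ at $x_0$.
\item[(A3)] $f$ is bounded, and is positive and differentiable at $x_0$.
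\item[(A4)] $K$ is an even probability density supported on $[-1,1]$, and
$\nu_0<\infty$.
\item[(B)] The components of $\bfm$ satisfy (A1) with $p=1$. For $x$ near
$x_0$, $q'(0\mid x,\bV)=0$, and $\e(\|\bV\|^{4k+4}\mid X=x)$ and
$q^{(j)}(t\mid x,\bV)$, $j=0,\ldots,4$, are uniformly bounded. The functions
$\tilde\Delta,\Delta,\xi$ are continuous at $x_0$, and $\Delta(x_0)$ is
negative definite.
\end{description}
Finiteness of $\nu_0$ is implicit in Yao and Xiang (2016), whose variance
formula contains it.

\medskip
We regard $\ell$ as a function of $\theta=(\theta_0,\ldots,\theta_p)^T$, where
$\theta_j=h_1^j(\beta_j-\lambda_j)$. Put $a=h_1^{p+1}+h_2^2$,
$U_i=(X_i-x_0)/h_1$, $x_u=x_0+h_1u$, and
\[
R(u)=m(x_u)-\sum_{j=0}^p\lambda_j(h_1u)^j,\qquad r_\theta(u)=\theta^Tz-R(u).
\]
The $i$th residual in (\ref{obj}) is then $\epsilon_i-r_\theta(U_i)$. Only
$|u|\le1$ matters, and all order symbols are uniform in such $u$. By (A1),
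$R=\lambda_{p+1}(h_1u)^{p+1}+o(h_1^{p+1})$.

\begin{lem}\label{lem}
Let $A$ be a negative definite matrix. Let $F_n$ be a possibly random $C^2$
function, and $B_n$ a closed ball with center $s_n$ and radius $\delta_n$.
Suppose that
\[
\sup_{B_n}\|\nabla^2F_n-A\|=o_p(1),\qquad \nabla F_n(s_n)=o_p(\delta_n).
\]
Then wpa1 $F_n$ has exactly one stationary point $t_n$ in $B_n$, this point is
a local maximizer, and $t_n-s_n=-\{A+o_p(1)\}^{-1}\nabla F_n(s_n)$.
\end{lem}

\noindent{\bf Proof.}
For a small fixed $\eta>0$, wpa1 we have $\nabla^2F_n\le-2\eta I$ on $B_n$ and
$\|\nabla F_n(s_n)\|<\eta\delta_n$. Then $F_n$ is strictly concave on $B_n$,
and on the boundary
$F_n-F_n(s_n)\le\delta_n\|\nabla F_n(s_n)\|-\eta\delta_n^2<0$. So the
maximizer $t_n$ over $B_n$ is interior and is the only stationary point.
Integrating the Hessian from $s_n$ to $t_n$ gives
$0=\nabla F_n(s_n)+\{A+o_p(1)\}(t_n-s_n)$. \qed

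\bigskip
\noindent{\it Proof of Theorem~\ref{rate}.}
We apply the lemma to $L=\e\ell$ and then to $\ell$, both times with
$A=\Gamma(x_0)S$. This matrix is negative definite because $\Gamma(x_0)<0$ and
$K$ is a density.

\smallskip
\emph{The expected objective function.} We have
\begin{equation}
L(\theta)=\int K(u)f(x_u)\,\bar g\{r_\theta(u)\mid x_u\}\,du,\qquad
\bar g(s\mid x)=\int g(s+h_2w\mid x)\phi(w)\,dw.
\label{L}
\end{equation}
By (A2) and Taylor's formula for $g'$ and $g''$ at $0$, uniformly for
$|s|\le1$ and $x$ near $x_0$,\footnote{It would suffice to assume the bounds
in (A2) for $t$ near $0$. Then $g(t\mid x)\le g(0\mid x)$ is still bounded,
and multiplying $g$ by a smooth cutoff equal to $1$ near $t=0$ changes
$\bar g'$ and $\bar g''$ near $s=0$ by less than any power of $h_2$. Only
small $s$ is used for Theorems \ref{rate}--\ref{normal}.}
\begin{equation}
\begin{split}
\bar g'(s\mid x)&=g''(0\mid x)s+\tfrac12g'''(0\mid x)h_2^2+O(s^2+h_2^3),\\
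\bar g''(s\mid x)&=g''(0\mid x)+O(|s|+h_2).
\end{split}
\label{taylor}
\end{equation}
Differentiating (\ref{L}), we see that $\nabla L(0)=O(a)$, and that
$\nabla^2L\to A$ uniformly on any sequence of sets shrinking to $0$.
Lemma~\ref{lem}, with center $0$ and radius $a^{1/2}$, gives a local maximizer
\begin{equation}
\bar\theta=-\{A+o(1)\}^{-1}\nabla L(0)=O(a).
\label{bar}
\end{equation}
From now on, write $r=r_{\bar\theta}$, so that $r=O(a)$.

\smallskip
\emph{The random part.} Let $W_i=\{\epsilon_i-r(U_i)\}/h_2$. The pair
$(U_i,W_i)$ has density $h_1h_2\rho_n$, where
\[
\rho_n(u,w)=f(x_u)\,g\{r(u)+h_2w\mid x_u\}\le C\qquad(|u|\le1)
\]
for a constant $C$ and all large $n$. The function
$\psi_t(u,w)=K(u)\phi(w-t^Tz)$ does not depend on $n$, and by (\ref{obj}),
\begin{equation}
(\ell-L)(\bar\theta+h_2t)=\frac{D_n(t)}{(nh_1h_2)^{1/2}},\qquad
D_n(t)=\sum_{i=1}^n\frac{\psi_t(U_i,W_i)-\e\psi_t(U_i,W_i)}{(nh_1h_2)^{1/2}}.
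\label{D}
\end{equation}
Let $\partial^\alpha$ be any partial derivative in $t$, of order $|\alpha|$.
It commutes with the expectation, since the derivatives of $\phi$ are bounded.
The summands are independent and the entries of $z$ lie in $[-1,1]$, so for
all $t$,
\begin{equation}
\e\{\partial^\alpha D_n(t)\}^2\le\iint(\partial^\alpha\psi_t)^2\rho_n
\le C\nu_0\int\{\phi^{(|\alpha|)}(w)\}^2\,dw.
\label{var}
\end{equation}
For a smooth function $F$ on $[-1,1]$, averaging $|F(t)|\le|F(s)|+\int|F'|$
over $s$ gives $\sup|F|\le\int(|F|+|F'|)$. Using this in each coordinate of
the cube $Q=[-1,1]^{p+1}$, we get, for smooth $F$ on $Q$,
\[
\sup_Q|F|\le\sum_{\alpha\in\{0,1\}^{p+1}}\int_Q|\partial^\alpha F|.
\]
Take for $F$ an entry of $\nabla^2D_n$, and take expectations. By (\ref{var}),
$\e\sup_Q\|\nabla^2D_n\|=O(1)$. Also $\nabla D_n(0)=O_p(1)$ by (\ref{var}).
Now differentiate (\ref{D}) once and twice, and use $\nabla L(\bar\theta)=0$
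and (\ref{band}):
\begin{align*}
\nabla\ell(\bar\theta)&=(nh_1h_2^3)^{-1/2}\nabla D_n(0)=o_p(h_2),\\
\nabla^2\ell(\bar\theta+h_2t)&=\nabla^2L(\bar\theta+h_2t)
+(nh_1h_2^5)^{-1/2}\nabla^2D_n(t)=A+o_p(1),
\end{align*}
uniformly for $t\in Q$. Lemma~\ref{lem}, with center $\bar\theta$ and radius
$h_2$, gives wpa1 a local maximizer $\hat\theta$ of $\ell$ with
\begin{equation}
(nh_1h_2^3)^{1/2}(\hat\theta-\bar\theta)
=-\{A+o_p(1)\}^{-1}\nabla D_n(0)=O_p(1).
\label{rep}
\end{equation}
The asserted rates are (\ref{bar}) and (\ref{rep}). If $h_1^{p+1}/h_2\to0$,
any local maximizer satisfying (\ref{eq:rate}) is within $o_p(h_2)$ of
$\bar\theta$, and so equals $\hat\theta$ wpa1 by the uniqueness in the lemma.
\qed

\bigskip
\noindent{\it Proof of Theorem~\ref{bias}.}
The quantity $h_1^vb_v(x_0)/v!=\bar\theta_v$ is the coefficient of $u^v$ in
$\bar\theta^Tz$. Let $\Pi F=z^TS^{-1}\int KzF$ be the orthogonal projection in
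$L^2(K)$ onto the polynomials of degree at most $p$. The coefficients of
$\Pi F$ are $O(\sup|F|)$. Put
\[
P=\Pi u^{p+1}=z^TS^{-1}c_p,\qquad \tilde P=\Pi u^{p+2}=z^TS^{-1}\tilde c_p.
\]
Let $\zeta$ denote any term of size $o(h_1^{p+2}+h_2^2)+O(h_1^{2p+2})$. By
(\ref{taylor}), $r=O(a)$ and
$\Gamma(x_u)/\Gamma(x_0)=1+\gamma h_1u+o(h_1)$,
\[
f(x_u)\,\bar g'(r\mid x_u)/\Gamma(x_0)=r+\gamma h_1ur+\kappa h_2^2+\zeta.
\]
The equation $\nabla L(\bar\theta)=0$ says that $\Pi$ annihilates the left
side. Since $\Pi r=\bar\theta^Tz-\Pi R$,
\begin{equation}
\bar\theta^Tz=\Pi R-\kappa h_2^2-\gamma h_1\Pi(ur)+\zeta.
\label{proj}
\end{equation}
The last two terms are $o(a)$. Hence
$\bar\theta^Tz=\lambda_{p+1}h_1^{p+1}P-\kappa h_2^2+o(a)$, which is
(\ref{b1}). Subtracting $R$, we also get
\[
r=\lambda_{p+1}h_1^{p+1}(P-u^{p+1})+o(h_1^{p+1})+O(h_2^2).
\]
As $K$ is even, $\Pi$ preserves parity, so $P$ has no term $u^v$ with $p-v$
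even. In particular it has no term $u^p$, and therefore $\Pi(uP)=uP$. If
$m^{(p+2)}$ is continuous, insert the last display and the Taylor expansion of
$R$ to order $p+2$ into (\ref{proj}):
\[
\bar\theta^Tz=\lambda_{p+1}h_1^{p+1}P
+h_1^{p+2}\{(\lambda_{p+2}+\gamma\lambda_{p+1})\tilde P
-\gamma\lambda_{p+1}uP\}-\kappa h_2^2+\zeta.
\]
Here $\zeta=o(h_1^{p+2}+h_2^2)$ if $p\ge1$ or $h_1/h_2\to0$, and the
coefficient of $u^v$ gives (\ref{b2}). \qed

\bigskip
\noindent{\it Proof of Theorem~\ref{normal}.}
We use the Lindeberg theorem in the following form (van der Vaart, 1998,
Proposition 2.27). If $T_{n1},\ldots,T_{nn}$ are independent random vectors,
$\sum_i\mathrm{Cov}(T_{ni})\to\Sigma$, and
$\sum_i\e\|T_{ni}\|^21_{\{\|T_{ni}\|>\eta\}}\to0$ for each $\eta>0$, then
$\sum_i(T_{ni}-\e T_{ni})\wln N(0,\Sigma)$.

The vector $\nabla D_n(0)$ is such a centered sum, with
$T_{ni}=(nh_1h_2)^{-1/2}\Psi(U_i,W_i)$ and $\Psi(u,w)=K(u)w\phi(w)z$. The
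fixed function $\Psi$ is integrable and square integrable, $\rho_n\le C$, and
$\rho_n\to\rho=f(x_0)g(0\mid x_0)$ pointwise. By dominated convergence, the
two sums in the theorem are
\begin{gather*}
\iint\Psi\Psi^T\rho_n-h_1h_2\Big(\iint\Psi\rho_n\Big)
\Big(\iint\Psi\rho_n\Big)^T\to\rho\tilde\nu S^*,\\
\iint\|\Psi\|^21_{\{\|\Psi\|^2>\eta^2nh_1h_2\}}\,\rho_n\to0.
\end{gather*}
So (\ref{rep}) and Slutsky's theorem give
\[
(nh_1h_2^3)^{1/2}(\hat\theta-\bar\theta)\wln
N\{0,\ \rho\tilde\nu\,\Gamma(x_0)^{-2}S^{-1}S^*S^{-1}\}.
\]
It remains to note that
$\hat m_v(x_0)-m^{(v)}(x_0)-b_v(x_0)=v!h_1^{-v}(\hat\theta_v-\bar\theta_v)$.
\qed

\bigskip
\noindent{\it Proof of Theorem~\ref{vc}.}
Take $p=1$, and let $\theta\in\mathbb R^{2k}$ stack $\beta_0-\bfm(x_0)$ and
$h_1\{\beta_1-\bfm'(x_0)\}$. In the proofs of Theorems \ref{rate} and
\ref{normal}, replace $z$ by $z\otimes\bV$, $m$ by $\bV^T\bfm$ and $g$ by $q$,
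and insert $\e(\,\cdot\mid X=x_u)$ under each integral over $u$. Three points
need checking.

First, $R=\bV^T\{h_1^2u^2\bfm''(x_0)/2+o(h_1^2)\}$ and
$r_\theta=O\{(\|\theta\|+h_1^2)\|\bV\|\}$. The expansions (\ref{taylor}) hold
for all real $s$, because $q'$, $q''$ and $q'''$ are bounded. Since $\bV$ has
bounded conditional third moments, they give
$\nabla^2L\to A=f(x_0)S\otimes\Delta$ on sets shrinking to $0$, and
\[
\nabla L(0)=\tfrac12f(x_0)\,e_1\otimes
\{h_2^2\xi-\mu_2h_1^2\Delta\bfm''(x_0)\}+o(a).
\]
Let $\mathbf b$ be the first block of $\bar\theta$. Its expansion follows from
(\ref{bar}), as $S=\mathrm{diag}(1,\mu_2)$.

Second, the bound (\ref{var}) acquires the factor
$\sup_u\e(\|\bV\|^{2|\alpha|}\mid X=x_u)$. Only orders $|\alpha|\le2k+2$ are
used, so this factor is bounded by (B), and (\ref{rep}) holds.

Third, $q(r+h_2w\mid x_u,\bV)=q(0\mid x_u,\bV)+O(a\|\bV\|+h_2|w|)$, so the
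covariance of $\nabla D_n(0)$ tends to
$f(x_0)\tilde\nu S^*\otimes\tilde\Delta$. With $\Psi=K(u)w\phi(w)(1,u)^T$, the
second and fourth moments of $\bV$ bound the Lindeberg sum by a constant times
\[
\iint\|\Psi\|^2\min\{1,\ \|\Psi\|^2/(\eta^2nh_1h_2)\}\to0.
\]
The first block of (\ref{rep}) now gives the stated limit. \qed

\scsection{\sc References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=2pt\parsep=0pt}
\frenchspacing

\item Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L.
(2016). Nonparametric modal regression. \emph{Annals of Statistics}, 44,
489--514.

\item Eddy, W. F. (1980). Optimum kernel estimators of the mode.
\emph{Annals of Statistics}, 8, 870--882.

\item Geyer, C. J. (2012). Asymptotics of maximum likelihood without the LLN
or CLT or sample size going to infinity. arXiv:1206.4762.

\item Guerre, E. and Sabbah, C. (2012). Uniform bias study and Bahadur
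representation for local polynomial estimators of the conditional quantile
function. \emph{Econometric Theory}, 28, 87--129.

\item Kemp, G. C. R. and Santos Silva, J. M. C. (2012). Regression towards the
mode. \emph{Journal of Econometrics}, 170, 92--101.

\item Lee, M. J. (1989). Mode regression. \emph{Journal of Econometrics}, 42,
337--349.

\item Parzen, E. (1962). On estimation of a probability density function and
mode. \emph{Annals of Mathematical Statistics}, 33, 1065--1076.

\item Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least
squares regression. \emph{Annals of Statistics}, 22, 1346--1370.

\item Ullah, A., Wang, T. and Yao, W. (2023). Semiparametric partially linear
varying coefficient modal regression. \emph{Journal of Econometrics}, 235,
1001--1026.

\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.

\item Yamasaki, R. and Tanaka, T. (2023). Optimal kernel for kernel-based
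modal statistical methods. arXiv:2304.10046.

\item Yao, W. and Li, L. (2014). A new regression model: modal linear
regression. \emph{Scandinavian Journal of Statistics}, 41, 656--671.

\item Yao, W. and Xiang, S. (2016). Nonparametric and varying coefficient
modal regression. arXiv:1602.06609.

\item Yoshida, N. (2011). Polynomial type large deviation inequalities and
quasi-likelihood analysis for stochastic differential equations.
\emph{Annals of the Institute of Statistical Mathematics}, 63, 431--479.

\end{list}
\end{document}
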